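\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Om}{\Omega}
\newcommand{\Gint}{\Gamma_{\mathrm{int}}}
\newcommand{\Gin}{\Gamma_{\mathrm{in}}}
\newcommand{\Gout}{\Gamma_{\mathrm{out}}}
\newcommand{\Gwall}{\Gamma_{\mathrm{wall}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\calq}{\mathcal{Q}}
\newcommand{\calr}{\mathcal{R}}
\DeclareMathOperator{\cof}{cof}
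\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title[Injectivity properties for boundary control of FSI problems]
{Injectivity and non-injectivity of the inflow to shape map for small steady
fluid-structure interactions with pressure coupling in a planar channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{74F10, 35R30, 35R35, 76D05}
\keywords{fluid-structure interaction, boundary control, identifiability,
Navier-Stokes equation, wall pressure, analytic free boundary}

\begin{abstract}
We ask whether the deformed shape of an elastic body in a planar channel
determines the inflow. The model, due to Lasiecka, Szulc, and \.Zochowski,
couples the steady Navier-Stokes equations to linear elasticity through the
fluid pressure alone. For small inflows and a homogeneous body with
$C^{2,\alpha}$ boundary, we prove that the inflow to shape map and its
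derivative are injective whenever the undeformed interface fails to be real
analytic, even at a single point. Analytic interfaces have to be excluded:
arbitrarily close to any smooth body there is an analytic one which some small
inflow of positive flux leaves exactly undeformed. The main step holds at every
Reynolds number and needs no non-degeneracy condition. If two different steady
planar flows adhere to a $C^{2,\alpha}$ boundary arc and have the same pressure
on it, then the arc is real analytic.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper studies how much an elastic body reveals about the flow that deforms
it. We use the steady fluid-structure interaction (FSI) model of Lasiecka,
Szulc, and \.Zochowski \cite{LSZ}. A linearly elastic ring, clamped along its
inner boundary, lies in a rectangular channel in the plane. The fluid obeys the
Navier-Stokes equations, enters with a prescribed velocity $g$, adheres to the
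walls and to the body, and leaves through a do-nothing outlet. It loads the body
through its pressure only. Hinterm\"uller and Kr\"oner \cite{HK} analyzed the
differentiability of the state with respect to small controls $g$. Let $u[g]$ be
the displacement and $\Gint$ the undeformed interface. Our question is whether
the \emph{inflow to shape map}
\begin{equation}\label{map}
B_r(\calg)\ni g\longmapsto \{x+u[g](x)\,:\,x\in\Gint\}
\end{equation}
and its derivative are injective. Here $\calg$ is the space of inflows of finite
energy defined in \eqref{G}, and the value of the map is a curve without a
parametrization. In terms of control, the question is whether an attainable
shape is attained by only one inflow.

The answer depends on whether $\Gint$ is real analytic. For boundaries of class
$C^{2,\alpha}$, a constant elasticity tensor, and small $r$ we prove the
following.
\begin{itemize}
\item[(A)] If $\Gint$ is not real analytic, then \eqref{map} is injective, and
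so is its derivative at every $g\in B_r(\calg)$ (Theorem~\ref{thm:main}). One
non-analytic point is enough, for instance a knot of a cubic spline at which the
derivative of the curvature jumps. The radius $r$ is locally uniform with
respect to $\Gint$.
\item[(B)] Every smooth interface is a $C^{2,\alpha}$ limit of analytic
interfaces for which \eqref{map} is not injective. Each of these bodies is left
undeformed by some smooth inflow with positive flux. The inflow can be taken
arbitrarily small, with the body depending on it. Interfaces for which the
derivative at $g=0$ is not injective are dense in the same sense
(Theorem~\ref{thm:invisible}).
\item[(C)] For every interface the kernel of the derivative at $g=0$ has
dimension at most two. For a circle it is trivial
(Proposition~\ref{prop:kernel}).
\end{itemize}
Statement (A) rests on a local result for the fluid alone, which requires no
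smallness: \emph{two steady planar Navier-Stokes flows which vanish on a
$C^{2,\alpha}$ boundary arc and have the same pressure there coincide, unless
the arc is real analytic} (Theorem~\ref{thm:analytic}). Near every analytic arc
there are two different such flows. We do not classify the exceptional analytic
bodies, and we leave open whether the nonlinear map \eqref{map} is injective for
a circle.

There are three difficulties. (i) The body does not feel the shear stress. The
difference of two flows therefore has only three of its four Cauchy data equal
to zero, and unique continuation does not apply. (ii) Read as a free boundary
problem, these three conditions degenerate wherever the two shear stresses
agree, and this may happen exactly at the non-analytic point. (iii) The inflows
in (B) come from an approximation argument which gives no bound on them, while
the model is solved only for small data.

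We prove the local result in three steps. First we show that the difference of
the flows vanishes to a finite order at each boundary point. Then we extend both
flows to functions of two complex variables. Finally we obtain the Schwarz
function of the arc from a Volterra equation with a regular singular point, whose
exponent is given by the order of vanishing.

\textbf{Related literature.} \emph{On steady FSI problems:} Small solutions were
constructed by Grandmont \cite{Gr} and, in the present configuration, in
\cite{LSZ}. Differentiable dependence on the data is studied by Wick and Wollner
\cite{WW} and in \cite{HK}. Miku\v{s} and Muha \cite{MM} prove analytic
dependence for a fluid coupled to a beam. These papers concern the direct
problem.

\emph{On unique continuation for viscous flows:} For complete Cauchy data see
Fabre and Lebeau \cite{FL} and Boulakia, Egloffe, and Grandmont \cite{BEG}. Zero
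velocity together with constant pressure arises for Stokes eigenfunctions in the
control of linear FSI models. Lions and Zuazua \cite{LZ} prove the corresponding
uniqueness for generic analytic domains and show that it fails in a ball. Osses
and Puel \cite{OP} prove it in the plane near a corner whose angle is neither
$\pi$ nor $3\pi/2$. Theorem~\ref{thm:analytic} treats the nonlinear steady
equations on boundaries without corners, and its condition on the boundary is
explicit and sharp.

\emph{On overdetermined problems:} That an additional boundary condition forces
analyticity is a classical idea, see Kinderlehrer and Nirenberg \cite{KN} and
Williams \cite{Wi}. Cakoni and Vogelius \cite{CV} and Salo and Shahgholian
\cite{SS} used it to show that non-analytic inhomogeneities scatter, and our
dichotomy is modelled on theirs. Their analyticity results hold at points where
the incident wave does not vanish. For vanishing waves, \cite{SS2} treats
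obstacles with corners and edges. For the flow problem we obtain analyticity at
the degenerate points as well. The passage to two complex variables and the
continuation along characteristics go back to Lewy \cite{Le}, see also
\cite[Chap.~16]{Ga}. What we add to that method is the analysis of the singular
point. The duality argument in Section~\ref{sec:non} is that of Lax \cite{La},
and local examples are built from the Cauchy-Kovalevskaya theorem as in
\cite{SS}.

\textbf{Notation:} We fix $0<\alpha<1$ and the viscosity $\nu>0$. We write
$x^\perp=(-x_2,x_1)$, $\nabla^\perp\psi=(\nabla\psi)^\perp$, and
$\curl w=\partial_1w_2-\partial_2w_1$. The Jacobian matrix of $w$ is $Dw$, and a
colon denotes the Frobenius product. Points of the plane are also written as
$z=x_1+ix_2$. Square brackets indicate dependence on a function, $B_r(W)$ is the
open ball of radius $r$ about zero in $W$, and $c$ is a constant which may change
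from line to line. For curves and real functions, analytic means real analytic.

\smallskip
Structure of the paper: Section~\ref{sec:domain} fixes the geometry and
Section~\ref{sec:ex} constructs the solutions. Section~\ref{sec:over} proves the
local result for the fluid, Section~\ref{sec:inj} proves (A) and (C), and
Section~\ref{sec:non} proves (B). The appendices contain the complex form of the
equations and the statements of some classical theorems.

\section{The domain}\label{sec:domain}

The channel is $D=(0,l)\times(y_-,y_+)$. Its open left and right sides are $\Gin$
and $\Gout$, and $\Gwall$ consists of its open horizontal sides. The following
assumption is in force whenever the FSI problem is considered.

\begin{hypothesis}\label{hyp:body}
$\Gamma_1$ and $\Gint$ are disjoint Jordan curves of class $C^{2,\alpha}$ in $D$,
with $\Gamma_1$ inside $\Gint$. The stress in the body is
$\sigma[u]=\mathcal A\,Du$, where the elasticity tensor $\mathcal A$ is constant,
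has the symmetries $a_{ijkl}=a_{klij}=a_{jikl}$, and is positive definite on
symmetric matrices.
\end{hypothesis}

The solid occupies the domain $\Om_1$ between the two curves, and the fluid
occupies the part $\Om_2$ of $D$ outside $\Gint$. On $\Gint$ let $n$ be the unit
normal pointing into the fluid and $\tau=n^\perp$. For a displacement $u$ we put
$\Gint[u]=(\id+u)(\Gint)$ and
\begin{equation}\label{normal}
n[u]:=\cof(I+Du)\,n=n-(\partial_\tau u)^\perp\quad\text{on }\Gint .
\end{equation}
The vector $n[u](x)$ is normal to $\Gint[u]$ at $x+u(x)$.

\subsection{The flow map}
Let $\mathcal D\colon C^{2,\alpha}(\Gint)^2\to C^{2,\alpha}(\overline\Om_2)^2$ be
a bounded linear extension operator whose values vanish outside a thin collar of
$\Gint$. For small $\eta$ the map $\Phi[\eta]=\id+\mathcal D\eta$ is a
$C^{2,\alpha}$ diffeomorphism of $\Om_2$ onto the part $\Om_2[\eta]$ of $D$
outside $\Gint[\eta]$. We set
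\[
K[\eta]=\cof D\Phi[\eta],\qquad
A[\eta]=(\det D\Phi[\eta])^{-1}K[\eta]^\top K[\eta].
\]
Both matrices depend smoothly on $\eta$ in $C^{1,\alpha}(\overline\Om_2)$ and
equal $I$ outside the collar. In \cite{LSZ,HK} the extension is harmonic. The
problem in the physical domain does not depend on this choice.

\section{Existence of small solutions}\label{sec:ex}

This section is preparatory and uses the implicit function theorem as in
\cite{WW,HK}. Our spaces differ from those of \cite{LSZ,HK}, because we need
H\"older regularity at the interface and none at the corners.

\subsection{The Navier-Stokes system}
The inflows are taken from
\begin{equation}\label{G}
\calg:=H^{1/2}_{00}(\Gin)^2,
\end{equation}
the traces on $\Gin$ of $H^1$ fields vanishing on $\Gwall$. This space contains
the control space of \cite{HK}. In the physical domain the fluid solves
\begin{equation}\label{NS}
\left\{\begin{aligned}
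-\nu\Delta\tilde w+(\tilde w\cdot\nabla)\tilde w+\nabla\tilde p=0,\quad
\dv\tilde w&=0&&\text{in }\Om_2[\eta],\\
\tilde w&=g&&\text{on }\Gin,\\
\tilde w&=0&&\text{on }\Gwall\cup\Gint[\eta],\\
\nu\partial_1\tilde w-\tilde p\,e_1&=0&&\text{on }\Gout.
\end{aligned}\right.
\end{equation}
Let $\mathcal H$ be the space of $\psi\in H^1(\Om_2)^2$ vanishing on
$\Gin\cup\Gwall\cup\Gint$. With $d(x)=\operatorname{dist}(x,\partial D)$ we use
on $\Om_2$ the norms
\[
|v|^{(j)}_{k,\alpha}=\sum_{i\le k}\sup d^{\,j+i}|D^iv|
+\sup_{x\ne x'}\min\{d(x),d(x')\}^{j+k+\alpha}
\frac{|D^kv(x)-D^kv(x')|}{|x-x'|^\alpha}.
\]
Near $\Gint$ these are the usual H\"older norms. We define the Banach spaces
\begin{align*}
\mathcal W&=\{(w,p)\in H^1\times L^2:\ w=0\text{ on }\Gwall\cup\Gint,\
|w|^{(1)}_{2,\alpha}+|p|^{(2)}_{1,\alpha}<\infty\},\\
\mathcal Y&=\{(f_1,f_2,g)\in\mathcal H^*\times L^2\times\calg:\
|f_1|^{(3)}_{0,\alpha}+|f_2|^{(2)}_{1,\alpha}<\infty\},
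\end{align*}
where the H\"older condition refers to $f_1$ as a distribution in $\Om_2$. The
pressure trace $\pi(w,p):=p|_{\Gint}$ is bounded from $\mathcal W$ to
$C^{1,\alpha}(\Gint)$. The transformed Stokes operator
$\cals[\eta]\colon\mathcal W\to\mathcal Y$ is
\[
\cals[\eta](w,p)=\Big(\psi\mapsto\int_{\Om_2}
\big(\nu\,Dw\,A[\eta]-pK[\eta]\big):D\psi\dd x,\ \ K[\eta]:Dw,\ \ w|_{\Gin}\Big).
\]
For $(w,p)=(\tilde w,\tilde p)\circ\Phi[\eta]$ the weak form of \eqref{NS} reads
\begin{equation}\label{NSref}
\cals[\eta](w,p)+(Dw\,K[\eta]^\top w,0,0)=(0,0,g).
\end{equation}

\begin{proposition}\label{prop:fluid}
For small $\eta\in C^{2,\alpha}(\Gint)^2$ the operator $\cals[\eta]$ is an
isomorphism. If $g\in\calg$ is small too, then \eqref{NSref} has a unique
solution $W[\eta,g]=(w,p)$ in a fixed small ball of $\mathcal W$. It depends
smoothly on $(\eta,g)$, and $W[\eta,0]=0$.
\end{proposition}

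\begin{proof}
The divergence maps $\mathcal H$ onto $L^2(\Om_2)$, since no condition is imposed
on $\Gout$. By the Lax-Milgram lemma and the inf-sup condition,
$\cals[0](w,p)=(f_1,f_2,g)$ has a unique solution in $H^1\times L^2$ for all data
in $\mathcal H^*\times L^2\times\calg$. For data in $\mathcal Y$ we apply the
local Schauder theory for the Stokes system \cite{ADN} near $\Gint$, and on
interior balls about $x$ with radius comparable to $d(x)$. By scaling,
\[
|w|^{(1)}_{2,\alpha}+|p|^{(2)}_{1,\alpha}\le
c\big(|f_1|^{(3)}_{0,\alpha}+|f_2|^{(2)}_{1,\alpha}+\|w\|_{L^2}+\|p\|_{L^2}\big).
\]
Hence $\cals[0]$ is an isomorphism, and so is $\cals[\eta]$, which is smooth in
$\eta$. The convection term is a bounded quadratic map from $\mathcal W$ to
$\mathcal Y$, because $H^1\subset L^4$ and because the weights of $w$ and $Dw$
add up to $3$. The implicit function theorem gives the rest.
\end{proof}

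\subsection{The fluid-structure interaction system}
Let $U$ be the space of $u\in C^{2,\alpha}(\overline\Om_1)^2$ vanishing on
$\Gamma_1$. The FSI problem is to find $u\in U$ with
\begin{equation}\label{FSI}
\left\{\begin{aligned}
\dv\sigma[u]&=0&&\text{in }\Om_1,\\
\sigma[u]\,n&=-p\,n[u]&&\text{on }\Gint,\qquad (w,p)=W[u|_{\Gint},g].
\end{aligned}\right.
\end{equation}

\begin{proposition}\label{prop:FSI}
There is $r>0$ such that for $g\in B_r(\calg)$ problem \eqref{FSI} has a unique
solution $u[g]$ in a fixed small ball of $U$. It depends smoothly on $g$, and
$\|u\|_U+\|(w,p)\|_{\mathcal W}\le c\|g\|_{\calg}$.
\end{proposition}

\begin{proof}
Let $N\colon C^{1,\alpha}(\Gint)^2\to U$ map a traction on $\Gint$ to the
corresponding solution of $\dv\sigma[u]=0$. It is well defined and bounded by
Korn's inequality and \cite{ADN}. Problem \eqref{FSI} reads
\[
u+N\big(\pi(W[u|_{\Gint},g])\,n[u]\big)=0 .
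\]
For $g=0$ the left side equals $u$, so the implicit function theorem applies.
\end{proof}

\begin{remark}\label{rem:uniform}
Interfaces close to $\Gint$ in $C^{2,\alpha}$ are mapped to $\Gint$ by
diffeomorphisms close to the identity, which perturb all operators above only
slightly. Hence the radii and constants can be chosen uniformly for these
interfaces. The same is true for the smallness conditions in
Section~\ref{sec:inj}.
\end{remark}

\section{The overdetermined equations}\label{sec:over}

In this section there is no solid and no smallness assumption. We work in the
physical domain and omit the tildes. The parameter $\theta$ below is $1$ for the
difference of two flows and $0$ for a solution of the linearized equations.

\begin{hypothesis}\label{hyp:over}
$\Om\subset\R^2$ is open and connected, and $\gamma$ is a relatively open arc of
$\partial\Om$ of class $C^{2,\alpha}$ with $\Om$ locally on one side. The pairs
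$(w,p)$ and $(\delta w,\delta p)$ are locally of class
$C^{2,\alpha}\times C^{1,\alpha}$ on $\Om\cup\gamma$. For some
$\theta\in\{0,1\}$ they satisfy
\begin{equation}\label{over}
\left\{\begin{aligned}
-\nu\Delta w+(w\cdot\nabla)w+\nabla p&=0&&\text{in }\Om,\\
-\nu\Delta\delta w+((w+\theta\,\delta w)\cdot\nabla)\delta w
+(\delta w\cdot\nabla)w+\nabla\delta p&=0&&\text{in }\Om,\\
\dv w=\dv\delta w&=0&&\text{in }\Om,\\
w=\delta w=0,\quad\delta p&=0&&\text{on }\gamma,
\end{aligned}\right.
\end{equation}
and $\delta w\not\equiv0$.
\end{hypothesis}

We assume this throughout the section and show that $\gamma$ is analytic near any
given point. After a rigid motion this point is $0$, and near it $\Om$ lies above
the graph $\gamma=\{x_2=\beta(x_1)\}$, where $\beta(0)=\beta'(0)=0$.

\subsection{A first order system}
We introduce $X=(V,F,v,f)$ by
\begin{equation}\label{defX}
\begin{aligned}
V&=\frac{w_1-iw_2}{4\nu},&
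F&=\frac{p+\frac12|w|^2-i\nu\curl w}{16\nu^2},\\
v&=\frac{\delta w_1-i\,\delta w_2}{4\nu},\quad&
f&=\frac{\delta p+w\cdot\delta w+\frac\theta2|\delta w|^2-i\nu\curl\delta w}{16\nu^2}.
\end{aligned}
\end{equation}
Then $X$ is of class $C^{1,\alpha}$ up to $\gamma$, and by Appendix~\ref{app:A}
\begin{equation}\label{dbar}
\partial_{\bar z}X=P(X,\overline X)\ \text{ in }\Om,\qquad
V=v=\operatorname{Re}f=0\ \text{ on }\gamma .
\end{equation}
Here, for $X^*=(V^*,F^*,v^*,f^*)\in\CC^4$, $a=F-F^*$, and $b=f-f^*$,
\begin{equation}\label{P}
P(X,X^*)=\big(a,\ aV^*,\ b,\ b(V^*+\theta v^*)+av^*\big).
\end{equation}

\begin{lemma}[Order of vanishing]\label{lem:order}
There are an integer $m\ge0$ and $\kappa\in\CC\setminus\{0\}$ such that, as
$z\to0$ in $\Om\cup\gamma$,
\[
v=o(|z|^m),\qquad f=\kappa z^m+o(|z|^m),\qquad
z\,\partial_zf=m\kappa z^m+o(|z|^m).
\]
\end{lemma}

\begin{proof}
Let $Z$ map an upper half disc conformally onto a one-sided neighbourhood of $0$
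in $\Om$, with the diameter going into $\gamma$, $Z(0)=0$, and $Z'(0)=1$. By the
Kellogg-Warschawski theorem \cite[Thms.~3.5 and 3.6]{Po} it is a $C^{2,\alpha}$
diffeomorphism up to the diameter. The function $H=(v,f)\circ Z$ satisfies
$\partial_{\bar\xi}H=M_1H+M_2\overline H$ with $C^\alpha$ matrices $M_1,M_2$, and
$\operatorname{Re}H=0$ on the diameter. We extend it by
$H(\xi)=-\overline{H(\bar\xi)}$. The extension is Lipschitz and satisfies
$|\partial_{\bar\xi}H|\le c|H|$.

By Lemma~\ref{lem:sim}, each zero of $(v,f)$ in $\Om$ is either isolated or an
interior point of the zero set. Since $\Om$ is connected and $v\not\equiv0$, the
function $H$ does not vanish identically near $0$. Lemma~\ref{lem:sim} now gives
$H=H_0\xi^m+o(|\xi|^m)$ with $H_0\in\CC^2\setminus\{0\}$. The boundary conditions
imply $H_0=(0,\kappa)$ with $\kappa$ imaginary. This proves the first two claims.

For the third let $H_\varepsilon(\xi)=\varepsilon^{-m}H(\varepsilon\xi)$. As
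$\varepsilon\to0$ we have $H_\varepsilon\to H_0\xi^m$ and
$\partial_{\bar\xi}H_\varepsilon\to0$ locally uniformly in $\CC$. Hence
$H_\varepsilon$ is locally bounded in $C^\alpha$. By the equation,
$\partial_{\bar\xi}H_\varepsilon\to0$ in $C^\alpha$ on closed upper half discs.
The real part of $H_\varepsilon-H_0\xi^m$ vanishes on the real axis. The Schauder
estimate for $\partial_{\bar\xi}$ with this boundary condition shows that
$H_\varepsilon\to H_0\xi^m$ in $C^1$ on the closed upper unit half disc. Thus
$\xi\partial_\xi H=mH_0\xi^m+o(|\xi|^m)$.
\end{proof}

\subsection{Extension to two complex variables}
For $G\subset\CC$ let $G^*=\{\bar z:z\in G\}$. For a function $\bX$ on
$G\times G^*$ let $\bX^*(z,\zeta)=\overline{\bX(\bar\zeta,\bar z)}$. This
operation preserves holomorphy, and $\bX^*(z,\bar z)=\overline{\bX(z,\bar z)}$.

\begin{lemma}\label{lem:ext}
There are a closed Jordan domain $G\subset\Om\cup\gamma$, which agrees with
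$\Om\cup\gamma$ near $0$, and a function $\bX\in C^{1,\alpha}(G\times G^*)^4$,
holomorphic in the interior, such that
\begin{equation}\label{polar}
\bX(z,\bar z)=X(z),\qquad \partial_\zeta\bX=P(\bX,\bX^*),\qquad
\partial_z\bX^*=P(\bX^*,\bX).
\end{equation}
\end{lemma}

\begin{proof}
Replacing $X$ by $X(\varepsilon\,\cdot)$ replaces $P$ by $\varepsilon P$ and
$\beta$ by $\beta_\varepsilon=\varepsilon^{-1}\beta(\varepsilon\,\cdot)$, which
tends to zero locally in $C^{2,\alpha}$. Fix a smooth compact convex set in the
closed upper half plane whose boundary contains $[-1,1]$. Let $G$ be its image
under $x\mapsto(x_1,x_2+\beta_\varepsilon(x_1))$. The bounds below are uniform
for small $\varepsilon$.

Let $\mathcal B$ be the Banach algebra of functions in $C^{1,\alpha}(G\times G^*)$
which are holomorphic in the interior. With the operators $C_G$ and $T_G$ of
Lemma~\ref{lem:cauchy} define, for $\varphi\in\mathcal B$,
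\[
(\mathcal T\varphi)(z,\zeta)=\int_0^\zeta\varphi(z,\xi)\dd\xi-(C_G\hat\varphi)(z),
\qquad \hat\varphi(z)=\int_0^{\bar z}\varphi(z,\xi)\dd\xi .
\]
The operator $\mathcal T$ is bounded on $\mathcal B$, and
$\partial_\zeta\mathcal T\varphi=\varphi$. Since
$\partial_{\bar z}\hat\varphi=\varphi(z,\bar z)$, Lemma~\ref{lem:cauchy} shows
that $(\mathcal T\varphi)(z,\bar z)$ is $T_G$ applied to $\varphi(z,\bar z)$. For
small $\varepsilon$ the equation
\[
\bX=C_GX+\varepsilon\,\mathcal TP(\bX,\bX^*)
\]
has a solution in a fixed ball of $\mathcal B^4$, by Banach's fixed point
theorem. Both $\bX(z,\bar z)$ and $X(z)$ are uniformly bounded solutions of
$Y=C_GX+\varepsilon T_GP(Y,\overline Y)$, so they agree for small $\varepsilon$.
Undoing the scaling gives the first two identities in \eqref{polar}. The third
follows from the second, since $P$ has real coefficients.
\end{proof}

We write $\bX=(\mathbf V,\mathbf F,\mathbf v,\mathbf f)$ and
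$\bX'=\partial_z\bX$, so that $\bX'(z,\bar z)=\partial_zX(z)$. Differentiating
\eqref{polar} gives $\partial_\zeta\bX'=P'(\bX,\bX',\bX^*)$, where for
$X'=(V',F',v',f')$
\begin{equation}\label{Pprime}
\begin{gathered}
P'(X,X',X^*)=\big(a',\ a'V^*-a^2,\ b',\
b'(V^*+\theta v^*)+a'v^*-2ab-\theta b^2\big),\\
a'=F'+aV,\qquad b'=f'+b(V+\theta v)+av .
\end{gathered}
\end{equation}
By continuity all these equations hold up to the boundary in integrated form.

Let $G_t=\{z\in G:|z|\le t\}$ and $\gamma_t=\gamma\cap G_t$. For small $t$, any
two points of $G_t$ can be joined in $G_t$ by a path of length at most $ct$, and
the same holds for $\gamma_t$. We always integrate along such paths. The functions
\[
\chi(z)=\mathbf v(z,0),\qquad\phi(z)=\mathbf f(z,0)
\]
belong to $C^1(G)$ and are holomorphic in the interior.

\begin{lemma}\label{lem:data}
As $z\to0$ in $G$ we have $\chi=O(|z|^m)$, $\phi=\kappa z^m+o(|z|^m)$, and
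$z\phi'/\phi\to m$.
\end{lemma}

\begin{proof}
Let $\mu(t)$ and $\mu_1(t)$ be the suprema of $|\mathbf v|+|\mathbf f|$ and of
$|\mathbf f'|$ over $G_t\times G_t^*$. Then $\mu(t)$ also bounds $\mathbf v^*$
and $\mathbf f^*$ there. We integrate the equations for
$\mathbf v,\mathbf f,\mathbf f'$ in the second variable, starting from
$\zeta=\bar z$. By Lemma~\ref{lem:order}, \eqref{P}, and \eqref{Pprime},
\[
\mu(t)\le ct^m+ct\mu(t),\qquad \mu_1(t)\le ct^{m-1}+ct\big(\mu_1(t)+\mu(t)\big).
\]
Hence $\mu(t)\le ct^m$ and $\mu_1(t)\le ct^{m-1}$ for small $t$. The same
integrals, taken from $\bar z$ to $0$, now give $\phi=f+O(|z|^{m+1})$ and
$\phi'=\partial_zf+O(|z|^m)$. The claims follow from Lemma~\ref{lem:order}.
\end{proof}

\subsection{Continuation away from the arc}
Let $s_\gamma=\mathrm d\bar z/\mathrm dz$ along $\gamma$. This function is
continuous, and $s_\gamma(0)=1$. Differentiating $V=v=0$ along $\gamma$ gives
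$V'+s_\gamma a=v'+s_\gamma b=0$ at the points $(z,\bar z)$, $z\in\gamma$. At
these points $(\bX,\bX',\bX^*)$ therefore satisfies
\begin{equation}\label{bc}
X^*=(0,\ F+V'/s_\gamma,\ 0,\ -f),\qquad v'+2s_\gamma f=0 .
\end{equation}
Our aim is to extend $s_\gamma$ holomorphically to $G_\rho$. We derive a fixed
point equation for $s_\gamma$ which makes sense both on $\gamma_\rho$ and on
$G_\rho$.

Let $E_t$ stand for $G_t$ or for $\gamma_t$. By $\calf(E_\rho)$ and
$\calf(E_\rho^2)$ we denote the continuous functions on $E_\rho$ and on
$E_\rho\times E_\rho$ with the maximum norm. In the case $E_\rho=G_\rho$ they are
also required to be holomorphic in the interior, so that their integrals do not
depend on the path. For $s$ in
\[
\mathcal M(E_\rho)=\{s\in\calf(E_\rho):\|s-1\|_\infty\le\tfrac12\}
\]
we consider the following system for three \emph{independent} unknowns
$X,X',X^*\in\calf(E_\rho^2)^4$:
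\begin{equation}\label{volterra}
\left\{\begin{aligned}
X(z,\lambda)&=\bX(z,0)+\int_0^\lambda s(\xi)\,P(X,X^*)(z,\xi)\dd\xi,\\
X'(z,\lambda)&=\bX'(z,0)+\int_0^\lambda s(\xi)\,P'(X,X',X^*)(z,\xi)\dd\xi,\\
X^*(z,\lambda)&=\Big(0,\,F+\frac{V'}{s(\lambda)},\,0,\,-f\Big)(\lambda,\lambda)
+\int_\lambda^zP(X^*,X)(\xi,\lambda)\dd\xi .
\end{aligned}\right.
\end{equation}
Let $c_0$ bound all components of $\bX$ and $\bX'$.

\begin{lemma}\label{lem:volterra}
For small $\rho$ and $s\in\mathcal M(E_\rho)$, system \eqref{volterra} has
exactly one solution with all components bounded by $3c_0+4$. It satisfies
\begin{equation}\label{defR}
v'(\lambda,\lambda)+2s(\lambda)f(\lambda,\lambda)
=2\phi(\lambda)s(\lambda)+\phi'(\lambda)\int_0^\lambda s\dd\xi
+\chi'(\lambda)+R[s](\lambda),
\end{equation}
where, with $c$ independent of $\rho$,
\begin{equation}\label{estR}
|R[s](\lambda)|\le c|\lambda|^{m+1},\qquad
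|R[s_1](\lambda)-R[s_2](\lambda)|\le c|\lambda|^{m+1}\|s_1-s_2\|_\infty .
\end{equation}
For $E_\rho=\gamma_\rho$ and $s=s_\gamma$ both sides of \eqref{defR} vanish.
\end{lemma}

\begin{proof}
(i) \emph{Existence.} Insert the first two equations into the first term on the
right of the third. Then the unknowns occur only in polynomials under integrals
over paths of length at most $c\rho$, and $|1/s|\le2$. For small $\rho$ the right
side is therefore a contraction of the stated ball. It is Lipschitz in $s$, so
the solution is Lipschitz in $s$, uniformly in $\rho$. If $E_\rho=\gamma_\rho$
and $s=s_\gamma$, then $s(\xi)\dd\xi=\mathrm d\bar\xi$. By \eqref{polar},
\eqref{Pprime}, and \eqref{bc} the solution is then
$(\bX,\bX',\bX^*)(z,\bar\lambda)$, and the last claim follows from \eqref{bc}.

(ii) \emph{Size of the remainder.} Let $Y=(v,f,v^*,f^*)$, and let $\|\cdot\|_t$
be the maximum norm on $E_t\times E_t$ for $0<t\le\rho$. In the equations for $Y$
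each integrand is a linear combination of the components of $Y$, with
coefficients that are polynomials in $s$ and the unknowns. In the equation for
$f'$ it is such a combination of $Y$ and $f'$. On the diagonal we have
$(v^*,f^*)=(0,-f)$. Lemma~\ref{lem:data} thus gives
\[
\|Y\|_t\le ct^m+ct\|Y\|_t,\qquad
\|f'\|_t\le ct^{m-1}+ct\big(\|f'\|_t+\|Y\|_t\big).
\]
We absorb the last terms and use the equations once more to get
\begin{equation}\label{sizes}
\begin{aligned}
\|Y\|_t&\le ct^m,&\|f-\phi(z)\|_t&\le ct^{m+1},\\
\|f'\|_t&\le ct^{m-1},\quad&\|f'-\phi'(z)\|_t&\le ct^m .
\end{aligned}
\end{equation}
By the equation for $v'$, identity \eqref{defR} holds with
\begin{equation}\label{Rformula}
\begin{aligned}
R[s](\lambda)={}&\int_0^\lambda s(\xi)
\big(f'-\phi'(\lambda)+b(V+\theta v)+av\big)(\lambda,\xi)\dd\xi\\
&+2s(\lambda)\big(f(\lambda,\lambda)-\phi(\lambda)\big).
\end{aligned}
\end{equation}
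Taking $t=|\lambda|$ in \eqref{sizes} proves the first estimate in \eqref{estR}.

(iii) \emph{Lipschitz estimate.} Let the indices $1,2$ refer to the solutions for
$s_1,s_2$, and let $\varepsilon=\|s_1-s_2\|_\infty$. By (i) the polynomial
coefficients in (ii) differ by at most $c\varepsilon$. Subtracting the equations
and using \eqref{sizes} yields
\begin{align*}
\|Y_1-Y_2\|_t&\le ct\big(\|Y_1-Y_2\|_t+\varepsilon t^m\big),\\
\|f_1'-f_2'\|_t&\le ct\big(\|f_1'-f_2'\|_t+\|Y_1-Y_2\|_t+\varepsilon t^{m-1}\big).
\end{align*}
Hence $\|Y_1-Y_2\|_t\le c\varepsilon t^{m+1}$ and
$\|f_1'-f_2'\|_t\le c\varepsilon t^m$. Together with \eqref{sizes} and
\eqref{Rformula} this gives the second estimate.
\end{proof}

\subsection{Analyticity of the arc}

\begin{theorem}\label{thm:analytic}
Under Hypothesis~\ref{hyp:over} the arc $\gamma$ is real analytic.
\end{theorem}

\begin{proof}
Let $\rho$ be so small that $\phi\ne0$ on $G_\rho\setminus\{0\}$. The vanishing
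of \eqref{defR} is the equation
\begin{equation}\label{fuchs}
Ls=-\frac{\chi'+R[s]}{2\phi},\qquad
(Ls)(\lambda):=s(\lambda)+\frac{\phi'(\lambda)}{2\phi(\lambda)}\int_0^\lambda s\dd\xi .
\end{equation}

(i) \emph{The operator $L$.} By Lemma~\ref{lem:data}, $L$ maps $\calf(E_\rho)$
into itself, and $(Ls)(0)=(1+m/2)s(0)$. For $m>0$ its integral part is not small,
but we can invert $L$ exactly. With $S=\int_0^\lambda s\dd\xi$, the equation
$Ls=\varphi$ means $(\phi^{1/2}S)'=\phi^{1/2}\varphi$ and $S(0)=0$. Its only
solution is
\[
S(\lambda)=\phi(\lambda)^{-1/2}\int_0^\lambda\phi^{1/2}\varphi\dd\xi,\qquad
s=\varphi-\frac{\phi'}{2\phi}\,S .
\]
Here $\phi^{1/2}$ is any continuous branch on $G_\rho\setminus\{0\}$, or on each
half of $\gamma_\rho\setminus\{0\}$. From $\phi=\kappa\lambda^m(1+o(1))$ we get
$|S(\lambda)|\le c|\lambda|\,\|\varphi\|_\infty$ and
$S(\lambda)/\lambda\to\varphi(0)/(1+m/2)$ as $\lambda\to0$. So $L$ is invertible
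on $\calf(E_\rho)$, and $\|L^{-1}\|\le c$ uniformly for small $\rho$.

(ii) \emph{The right side.} By Lemma~\ref{lem:volterra}, $s_\gamma$ solves
\eqref{fuchs} on $\gamma_\rho\setminus\{0\}$. With \eqref{estR} this shows that
$-\chi'/(2\phi)\to1+m/2$ as $\lambda\to0$ along $\gamma$. This quotient is
holomorphic in the interior of $G_\rho$, continuous on $G_\rho\setminus\{0\}$,
and of order $O(|\lambda|^{-m})$. By the Phragm\'en-Lindel\"of principle it is
bounded. Its boundary values extend continuously to $0$, so by the Poisson
representation it belongs to $\calf(G_\rho)$. Consequently
\[
\varphi_0:=-\frac{\chi'}{2\phi}-L1\in\calf(G_\rho),\qquad\varphi_0(0)=0 .
\]

(iii) \emph{Contraction.} Equation \eqref{fuchs} is equivalent to
\[
s=1+L^{-1}\Big(\varphi_0-\frac{R[s]}{2\phi}\Big).
\]
By \eqref{estR}, the function $R[s]/(2\phi)$ lies in $\calf(E_\rho)$, has norm at
most $c\rho$, and is Lipschitz in $s$ with constant $c\rho$. Moreover
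$\|\varphi_0\|_\infty\to0$ as $\rho\to0$. For small $\rho$ there is thus exactly
one solution in $\mathcal M(G_\rho)$ and exactly one in
$\mathcal M(\gamma_\rho)$. The second is $s_\gamma$. Restriction from $G_\rho$ to
$\gamma_\rho$ commutes with $L$, and it commutes with $R$ by the uniqueness in
Lemma~\ref{lem:volterra}. Hence the solution $s\in\mathcal M(G_\rho)$ equals
$s_\gamma$ on $\gamma_\rho$.

(iv) \emph{Conclusion.} The function $S(z)=\int_0^zs\dd\xi$ is $C^1$ on $G_\rho$,
holomorphic in the interior, and equal to $\bar z$ on $\gamma_\rho$. The map
$\Xi=(z+S)/2$ satisfies $\Xi'(0)=1$, and $\Xi=x_1$ on $\gamma_\rho$. It therefore
has a holomorphic inverse on a small upper half disc, continuous up to the
diameter. The holomorphic function $\frac1{2i}(z-S)\circ\Xi^{-1}$ takes the real
values $\beta(x_1)$ on the diameter. By the Schwarz reflection principle $\beta$
is analytic near $0$.
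\end{proof}

\begin{remark}\label{rem:sharp}
The conclusion is sharp. Near any analytic curve the Cauchy-Kovalevskaya theorem
provides $\Psi$ with
\begin{equation}\label{Psi}
\Delta\Psi=1,\qquad\Psi=0\ \text{ and }\ \nabla\Psi=0\ \text{ on the curve}.
\end{equation}
Then $\nabla^\perp\Psi$ solves the Navier-Stokes equations with pressure
$\Psi-\frac12|\nabla\Psi|^2$. On the curve it has the same velocity and pressure
as the fluid at rest.
\end{remark}

\section{Injectivity}\label{sec:inj}

We first recover the displacement from the deformed curve. This is possible
because the load has no tangential component.

\begin{lemma}\label{lem:shape}
Let $r$ be sufficiently small and $g,g^1,g^2\in B_r(\calg)$.

(i) If $\Gint[u[g^1]]=\Gint[u[g^2]]$ as sets, then $u[g^1]=u[g^2]$, and the two
pressures agree on $\Gint$.

(ii) Let $(\delta u,\delta w,\delta p)$ be the derivative of the state at $g$ in
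a direction $\delta g$. If $\delta u\cdot n[u[g]]=0$ on $\Gint$, then
$\delta u=0$, and $\delta p=0$ on $\Gint$.
\end{lemma}

\begin{proof}
(i) Let $u^j,p^j$ belong to $g^j$, and let $e=u^1-u^2$. By \eqref{normal} and
\eqref{FSI},
\[
\sigma[e]n=(p^2-p^1)\,n[u^1]+p^2(\partial_\tau e)^\perp\quad\text{on }\Gint .
\]
For $x\in\Gint$ the points $x+u^1(x)$ and $x+u^2(x)$ lie on one curve, and
$n[u^1](x)$ is normal to it at the first point. Its parametrization $\id+u^1$ is
bounded in $C^2$ and bi-Lipschitz, uniformly for small $r$. Taylor's formula gives
$|n[u^1]\cdot e|\le c|e|^2$. We also have $\|p^j\|_{C^1(\Gint)}\le cr$. By Korn's
inequality and the trace theorem,
\begin{align*}
\|e\|^2_{H^1(\Om_1)}&\le c\int_{\Gint}\sigma[e]n\cdot e\\
&\le cr\|e\|^2_{L^2(\Gint)}
+c\|\partial_\tau e\|_{H^{-1/2}(\Gint)}\|p^2e\|_{H^{1/2}(\Gint)}
\le cr\|e\|^2_{H^1(\Om_1)} .
\end{align*}
So $e=0$ if $cr<1$, and the boundary condition then gives $p^1=p^2$ on $\Gint$.

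(ii) Now $\sigma[\delta u]n=-\delta p\,n[u]+p(\partial_\tau\delta u)^\perp$, and
the first term is orthogonal to $\delta u$. The same estimate applies.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $r$ be sufficiently small and $g\in B_r(\calg)$. If $\Gint[u[g]]$ is
analytic, then $\Gint$ is analytic.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:morrey}, applied to \eqref{NS}, the pressure $\tilde p$ is
analytic up to $\Gint[u]$. Let $\xi=(\id+u)^{-1}$ be the inverse deformation,
which is of class $C^{2,\alpha}$ on the closure of the deformed body. Put
$\Sigma(M)=\big(\mathcal A(M^{-1}-I)\big)\cof M$. The Piola transform turns
\eqref{FSI} into
\[
\dv\Sigma(D\xi)=0\ \text{ in }(\id+u)(\Om_1),\qquad
\Sigma(D\xi)\,\tilde n=-\tilde p\,\tilde n\ \text{ on }\Gint[u],
\]
where $\tilde n$ is the unit normal. The map $\Sigma$ is analytic near $I$, and
its derivative at $I$ is $-\mathcal A$. The traction problem of linear elasticity
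is elliptic and satisfies the complementing condition for every direction of the
normal. Both properties persist under small changes of the coefficients, and
$|D\xi-I|\le cr$. By Lemma~\ref{lem:morrey}, $\xi$ is analytic up to $\Gint[u]$.
Since $D\xi$ is invertible, $\Gint=\xi(\Gint[u])$ is an analytic curve.
\end{proof}

We can now prove the main result. The derivative of \eqref{map} is understood as
the normal velocity of the curve.

\begin{theorem}\label{thm:main}
Let Hypothesis~\ref{hyp:body} hold and let $r>0$ be sufficiently small. Suppose
that $\Gint$ is not real analytic.

(i) If $g^1,g^2\in B_r(\calg)$ and $\Gint[u[g^1]]=\Gint[u[g^2]]$ as sets, then
$g^1=g^2$.

(ii) For every $g\in B_r(\calg)$ the linear map
$\delta g\mapsto(u'[g]\delta g)\cdot n[u[g]]$ from $\calg$ to
$C^{1,\alpha}(\Gint)$ is injective.
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:shape} the displacements agree. So the two physical flows
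solve \eqref{NS} in the same connected domain, and they have the same pressure on
the $C^{2,\alpha}$ curve $\Gint[u]$. If $g^1\ne g^2$, then the first flow and the
difference of the two satisfy Hypothesis~\ref{hyp:over} with $\theta=1$ on every
arc of $\Gint[u]$. By Theorem~\ref{thm:analytic} this curve is analytic, and by
Lemma~\ref{lem:transfer} so is $\Gint$. This is a contradiction.

(ii) Let $\delta g\ne0$ lie in the kernel. By Lemma~\ref{lem:shape} we have
$\delta u=0$, and $\delta p=0$ on $\Gint$. Hence
$(\delta w,\delta p)=D_gW[u|_{\Gint},g]\delta g$. In the physical domain this
pair solves the linearized equations with inflow $\delta g$. So
Hypothesis~\ref{hyp:over} holds with $\theta=0$, and we reach the same
contradiction.
\end{proof}

For analytic interfaces the straight walls still restrict the kernel at $g=0$.

\begin{proposition}\label{prop:kernel}
Under Hypothesis~\ref{hyp:body} the kernel of
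$\delta g\mapsto(u'[0]\delta g)\cdot n$ has dimension at most two. If $\Gint$ is
a circle, the kernel is trivial.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:shape}, an element of the kernel generates a Stokes flow in
$\Om_2$ whose pressure vanishes on $\Gint$. Define $v,f$ by \eqref{defX} with
$(w,p)=0$ and $\theta=0$. By \eqref{dbar} the functions $f$ and
$k:=\partial_zv-\bar zf'$ are holomorphic in $\Om_2$. Together with $f'$ they are
continuous up to $\Gint$, and by Lemma~\ref{lem:morrey} they extend
holomorphically across $\Gwall$. We differentiate $v=0$ along the boundary. With
$s=\mathrm d\bar z/\mathrm dz$ this gives
\begin{align}
k+\bar zf'+2sf=0,\quad \bar f&=-f&&\text{on }\Gint,\label{k1}\\
f+k+(z-2iy_\pm)f'&=\bar f&&\text{on the wall }x_2=y_\pm.\label{k2}
\end{align}
If $f\equiv0$, then $k\equiv0$ by \eqref{k1}, and so $v\equiv0$. Thus $f$
determines $\delta g$.

(i) \emph{The dimension.} Suppose that $(f_1,k_1)$ and $(f_2,k_2)$ come from
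linearly independent elements of the kernel. Since $f_1,f_2$ are imaginary on
$\Gint$, they are also independent over $\CC$, and
$f_1f_2'-f_2f_1'\not\equiv0$. By Cramer's rule there are meromorphic functions
$S_0,S_1$ on $\Om_2\cup\Gwall$ such that
\begin{equation}\label{k3}
k+S_0f'+2S_1f=0
\end{equation}
for these two pairs. For any third pair from the kernel, the determinant with
rows $(k_j,f_j',f_j)$ vanishes on $\Gint$ by \eqref{k1}, hence everywhere. So
\eqref{k3} holds on the whole kernel, and by \eqref{k2}
\begin{equation}\label{k4}
(z-2iy_+-S_0)f'=\bar f+(2S_1-1)f\quad\text{on the upper wall}.
\end{equation}
At the points of $\Gint$ where $f_1f_2'-f_2f_1'\ne0$ we have
$S_0=\bar z\ne z-2iy_+$. Hence the coefficient of $f'$ does not vanish
identically. On some interval of the wall, \eqref{k4} is therefore a regular
real-linear differential equation of first order. So $f$ is determined by its
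value at one point, and the real dimension is at most two.

(ii) \emph{The circle.} After a translation and a dilation $\Gint$ is the unit
circle, and $\pm y_\pm>1$. Then \eqref{k1} gives $k=2z^{-2}f-z^{-1}f'$ in $\Om_2$.
Fix $y\in\{y_-,y_+\}$ and set
\begin{equation}\label{k5}
\hat f=(1+2z^{-2})f+(z-2iy-z^{-1})f' .
\end{equation}
By \eqref{k2}, $\hat f(z)=\overline{f(\bar z+2iy)}$ near the wall $x_2=y$.
Reflecting \eqref{k5} in this wall gives
\[
f=\big(1+2(z-2iy)^{-2}\big)\hat f+\big(z-(z-2iy)^{-1}\big)\hat f' .
\]
These two equations form a linear differential system for $(f,\hat f)$. Its
coefficients are rational and of order $O(1/|z|)$ at infinity, and their poles
are among $0$, $2iy$, and $i(y\pm\sqrt{y^2-1})$. Each of these points lies in the
open unit disc or beyond the wall. So $f$ continues, with polynomial growth, to
the part of $\{|z|>1\}$ on the channel side of the line $x_2=y$. The continuation
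is single valued, because a loop in $\Om_2$ generates the fundamental group of
this region.

Using both walls, we find that $f$ is holomorphic in $\{|z|>1\}$ with polynomial
growth. It extends inside by $f(z)=-\overline{f(1/\bar z)}$ and is thus a Laurent
polynomial. The right side of \eqref{k5} is regular at $2iy$. As
$\hat f(z)=\overline{f(\bar z+2iy)}$, the function $f$ is regular at $0$, and by
symmetry it is an imaginary constant. Then \eqref{k5} reads $-f=(1+2z^{-2})f$,
and $f=0$.
\end{proof}

\section{Non-injectivity}\label{sec:non}

In this section $\Gint$ is analytic. We look for a nearby interface and an inflow
whose pressure vanishes on it. Let
$O_\rho=\{x\in\Om_2:\operatorname{dist}(x,\Gint)<\rho\}$. We fix $\rho$ so small
that $\overline O_{3\rho}\subset D$ is a tubular collar of $\Gint$ and that
$\Psi$ from \eqref{Psi} is analytic in a neighbourhood of it. We choose the
extension $\mathcal D$ to vanish outside $\overline O_{\rho/2}$.

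By a \emph{local solution} we mean a solution of the homogeneous Stokes equations
in $O_{3\rho}$, of class $C^{2,\alpha}\times C^{1,\alpha}$ on the closure, whose
velocity vanishes on $\Gint$. The basic example is
\[
W^\circ=(w^\circ,0),\qquad w^\circ=\nabla^\perp\Psi,\qquad
\partial_nw^\circ=\tau\ \text{ on }\Gint .
\]
Let $\mathcal U$ be the Banach space of pairs
$(w,p)\in C^{2,\alpha}(\overline O_\rho)^2\times C^{1,\alpha}(\overline O_\rho)$
with $w=0$ on $\Gint$. Let $\calr g=\cals[0]^{-1}(0,0,g)$ be the Stokes flow with
inflow $g$. We regard local solutions and the flows $\calr g$ as elements of
$\mathcal U$ by restriction.

\subsection{Approximation of local solutions}

\begin{lemma}\label{lem:runge}
For every local solution $W$ there are $g^k\in C_c^\infty(\Gin)^2$ with
$\calr g^k\to W$ in $\mathcal U$ and $\int_{\Gin}g^k\cdot e_1\to1$.
\end{lemma}

\begin{proof}
By the local Schauder estimates it suffices to obtain convergence in
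$L^2(O_{2\rho})^3$. Let $(f_1,f_2)\in L^2(O_{2\rho})^3$, extended by zero, and
$c_1\in\R$ satisfy
\[
\int_{\Om_2}(f_1\cdot w+f_2p)+c_1\int_{\Gin}g\cdot e_1=0
\quad\text{for all }g\in C_c^\infty(\Gin)^2,\ (w,p)=\calr g .
\]
We have to show that this functional annihilates $(W,1)$. Let
$(y,q)\in\mathcal H\times L^2$ be the weak solution of
$\cals[0](y,q)=(f_1,-f_2,0)$. It is smooth up to $\Gin$, and Green's formula gives
\[
\int_{\Om_2}(f_1\cdot w+f_2p)=\int_{\Gin}(\nu\partial_1y-qe_1)\cdot g .
\]
So $y=0$ and $\nu\partial_1y-(q-c_1)e_1=0$ on $\Gin$. The extension of
$(y,q-c_1)$ by zero across $\Gin$ therefore solves the Stokes equations away from
$\overline O_{2\rho}$. By interior analyticity it vanishes in the connected set
$\Om_2\setminus\overline O_{2\rho}$. The outflow condition then gives $c_1=0$.

Now let $W=(w,p)$. We test the equation for $y$ with $w$, multiplied by a cut-off
function equal to one on $O_{2\rho}$. We test the equation for $w$ with
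$y\in H^1_0(O_{3\rho})^2$. This gives
$\int f_1\cdot w=\nu\int Dy:Dw=-\int f_2p$, as required.
\end{proof}

\subsection{The linearization with respect to the interface}
For small $h\in C^{2,\alpha}(\Gint)$ write $\cals_h=\cals[hn]$. The coefficients
of $\cals_h-\cals_0$ vanish outside $\overline O_{\rho/2}$, so this difference is
a bounded operator from $\mathcal U$ to $\mathcal Y$. Hence
\[
\calq(h,W):=\pi(W)-\pi\big(\cals_h^{-1}(\cals_h-\cals_0)W\big)\in C^{1,\alpha}(\Gint)
\]
is smooth in $h$ and linear and bounded in $W\in\mathcal U$. It satisfies
\begin{equation}\label{Qid}
\calq(h,\calr g)=\pi\big(\cals_h^{-1}(0,0,g)\big).
\end{equation}
Thus the Stokes pressure on the moved interface depends on $g$ only through
$\calr g\in\mathcal U$. For this reason we will need no bound on the inflows of
Lemma~\ref{lem:runge}. Let $T=D_h\calq(0,W^\circ)$.

\begin{lemma}\label{lem:iso}
There are a bounded operator $B\colon C^{1,\alpha}(\Gint)\to C^{2,\alpha}(\Gint)$,
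a closed subspace $\mathcal Z\subset C^{1,\alpha}(\Gint)$, and a finite
dimensional space $\mathcal E\subset C_c^\infty(\Gin)^2$ such that
\[
\mathcal Z\times\mathcal E\to C^{1,\alpha}(\Gint),\qquad
(q,e)\mapsto TBq+\pi(\calr e)
\]
is an isomorphism.
\end{lemma}

\begin{proof}
(i) \emph{The operator $T$.} We have $Th=\pi(\dot W)$, where
\[
\dot W=-\cals_0^{-1}\,\frac{\mathrm d}{\mathrm d\varepsilon}\Big|_{\varepsilon=0}
(\cals_{\varepsilon h}-\cals_0)W^\circ .
\]
The pair $W^\circ$ solves the Stokes equations on both sides of $\Gint$. Hence
$W^\circ\circ\Phi[\varepsilon hn]$ solves the transformed Stokes equations in
$O_\rho$. Differentiating this at $\varepsilon=0$ shows that
\[
W_h:=\dot W-\big(Dw^\circ\,\mathcal D(hn),\,0\big)
\]
solves the homogeneous Stokes equations in $\Om_2$. It is linear and bounded in
$h$, its velocity on $\Gint$ is $-h\tau$, and $Th=\pi(W_h)$.

(ii) \emph{A right inverse up to a compact error.} Given
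$q\in C^{1,\alpha}(\Gint)$, let $p_q\in C^{1,\alpha}(\overline O_{3\rho})$ be
harmonic, equal to $q$ on $\Gint$, and constant on the other boundary curve. We
choose the constant so that $\nabla p_q$ has zero flux across the collar. Then
there is a unique $\omega_q\in C^{1,\alpha}(\overline O_{3\rho})$ with mean zero
and $\nu\nabla^\perp\omega_q=\nabla p_q$. Let
$\psi_q\in C^{3,\alpha}(\overline O_{3\rho})$ solve $\Delta\psi_q=\omega_q$ with
zero boundary values, and put $Bq=-\partial_n\psi_q|_{\Gint}$.

The pair $(\nabla^\perp\psi_q,p_q)$ solves the Stokes equations in $O_{3\rho}$,
with velocity $-(Bq)\tau$ on $\Gint$. So
$Y_q=W_{Bq}-(\nabla^\perp\psi_q,p_q)$ is a local solution, and
\begin{equation}\label{param}
TBq=q+\pi(Y_q).
\end{equation}
The velocity of $Y_q$ vanishes on the smooth curve $\Gint$. By boundary
regularity, $q\mapsto\pi(Y_q)$ is bounded into $C^{2,\alpha}(\Gint)$, and hence
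compact on $C^{1,\alpha}(\Gint)$. So $TB$ is a Fredholm operator.

(iii) \emph{The cokernel.} By \eqref{param}, every $q$ is congruent to
$-\pi(Y_q)$ modulo the range of $TB$. By Lemma~\ref{lem:runge}, the classes of
$\pi(\calr e)$ with $e\in C_c^\infty(\Gin)^2$ are therefore dense in the cokernel.
The cokernel has finite dimension, so they fill it. We choose $\mathcal E$ to be
mapped bijectively onto the cokernel, and $\mathcal Z$ to be a closed complement
of the kernel of $TB$.
\end{proof}

\subsection{Inflows which leave the body undeformed}

\begin{theorem}\label{thm:invisible}
Let Hypothesis~\ref{hyp:body} hold with $\Gint$ real analytic, and let
$\varepsilon>0$. Then there are $t_0>0$ and families $h_t\in C^{2,\alpha}(\Gint)$
and $g_t\in C_c^\infty(\Gin)^2$, smooth in $t\in(-t_0,t_0)$, with
\[
\|h_t\|_{C^{2,\alpha}}<\varepsilon,\qquad\int_{\Gin}g_t\cdot e_1>0,
\]
such that the following holds. The curve $\Gamma^t=\Gint[h_tn]$ is real analytic.
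If $u^t[\cdot]$ denotes the solution map of \eqref{FSI} for the body with
undeformed interface $\Gamma^t$, then $tg_t\in B_r(\calg)$ and
\[
u^t[tg_t]=0=u^t[0]\quad\text{for }|t|<t_0,\qquad (u^0)'[0]\,g_0=0 .
\]
In particular, every smooth interface is a $C^{2,\alpha}$ limit of analytic
interfaces for which \eqref{map} is not injective, and of analytic interfaces for
which its derivative at $g=0$ is not injective.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon$ is so small that Remark~\ref{rem:uniform}
applies.

(i) \emph{Stokes flow.} For $(q,e)\in\mathcal Z\times\mathcal E$ and
$W\in\mathcal U$ consider
\[
\calq(Bq,W+\calr e)=0 .
\]
This equation holds at $(0,0,W^\circ)$, where its derivative in $(q,e)$ is the
isomorphism of Lemma~\ref{lem:iso}. By the implicit function theorem it has a
solution $(q,e)$ for each $W$ near $W^\circ$. The solution tends to zero as
$W\to W^\circ$, and the derivative in $(q,e)$ at the solution remains invertible.
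By Lemma~\ref{lem:runge} we can take $W=\calr\hat g$ with
$\hat g\in C_c^\infty(\Gin)^2$ of flux close to one. We fix $\hat g$ such that
the solution $(q_0,e_0)$ satisfies $\|Bq_0\|_{C^{2,\alpha}}<\varepsilon$ and
$\hat g+e_0$ has positive flux.

(ii) \emph{Navier-Stokes flow.} For $(q,e)$ near $(q_0,e_0)$ and small $|t|$ put
\[
\mathcal P(q,e,t)=\int_0^1
\pi\Big(D_gW\big[(Bq)n,\ \xi t(\hat g+e)\big](\hat g+e)\Big)\dd\xi .
\]
This map is smooth by Proposition~\ref{prop:fluid}. By $W[\eta,0]=0$ and
\eqref{Qid},
\[
t\,\mathcal P(q,e,t)=\pi\big(W[(Bq)n,\,t(\hat g+e)]\big),\qquad
\mathcal P(q,e,0)=\calq(Bq,\calr\hat g+\calr e).
\]
By (i) and the implicit function theorem there is a smooth curve $(q(t),e(t))$
through $(q_0,e_0)$ with $\mathcal P(q(t),e(t),t)=0$. Set $h_t=Bq(t)$ and
$g_t=\hat g+e(t)$.

(iii) \emph{Conclusion.} The Navier-Stokes flow outside $\Gamma^t$ with inflow
$tg_t$ has norm $O(|t|)$, and its pressure vanishes on $\Gamma^t$. Hence $u=0$
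solves \eqref{FSI} for the interface $\Gamma^t$. For small $|t|$ it is the
solution of Proposition~\ref{prop:FSI}, by Remark~\ref{rem:uniform}. Likewise the
Stokes flow outside $\Gamma^0$ with inflow $g_0$ has zero pressure on $\Gamma^0$,
which means $(u^0)'[0]g_0=0$. Theorem~\ref{thm:analytic} with $(w,p)=0$ shows
that all $\Gamma^t$ are analytic. The last claim follows because every smooth
Jordan curve is a $C^3$ limit of analytic ones.
\end{proof}

\appendix

\section{Complex form of the Navier-Stokes equation}\label{app:A}

Let $\dv w=0$ and $\omega=\curl w$. Then $\Delta w=\nabla^\perp\omega$ and
$(w\cdot\nabla)w=\frac12\nabla|w|^2+\omega w^\perp$. If vectors are identified
with complex numbers, the gradient of a real function becomes $2\partial_{\bar z}$
and $\perp$ becomes multiplication by $i$. Hence the Navier-Stokes equations give
\[
2\partial_{\bar z}(w_1-iw_2)=-i\omega,\qquad
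2\partial_{\bar z}\big(p+\tfrac12|w|^2-i\nu\omega\big)=-i\omega(w_1+iw_2).
\]
In the variables \eqref{defX} we have $F-\overline F=-i\omega/(8\nu)$, and
therefore
\[
\partial_{\bar z}V=F-\overline F,\qquad
\partial_{\bar z}F=(F-\overline F)\,\overline V .
\]
For $\theta=1$ the pair $(V+v,F+f)$ solves the same system, and subtraction gives
the last two equations of \eqref{dbar}. For $\theta=0$ they follow by linearizing
the same identities.

\section{Some classical results}

\begin{lemma}[{Similarity principle, \cite[Thm.~2.2]{FHS}}]\label{lem:sim}
Let $H$ be a Lipschitz function near $0\in\CC$ with values in $\CC^2$ and
$|\partial_{\bar z}H|\le c|H|$ almost everywhere. Then near $0$ it is the product
of a continuous invertible complex matrix function and a holomorphic function.
\end{lemma}

\begin{lemma}[{Cauchy integrals, \cite[Chap.~I]{Ve}}]\label{lem:cauchy}
Let $G$ be a closed Jordan domain with $C^{2,\alpha}$ boundary, and let
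\[
C_G\varphi(z)=\frac1{2\pi i}\int_{\partial G}\frac{\varphi(\xi)}{\xi-z}\dd\xi,
\qquad
T_G\varphi(z)=-\frac1\pi\int_G\frac{\varphi(\xi)}{\xi-z}\dd\xi_1\dd\xi_2 .
\]
Then $C_G\colon C^{1,\alpha}(\partial G)\to C^{1,\alpha}(G)$ and
$T_G\colon C(G)\to C(G)$ are bounded, uniformly under small $C^{2,\alpha}$
perturbations of $G$. For $\varphi\in C^1(G)$ we have
$\varphi=C_G\varphi+T_G\partial_{\bar z}\varphi$.
\end{lemma}

\begin{lemma}[{Analytic regularity, \cite[Secs.~6.7 and 6.8]{Mo}}]\label{lem:morrey}
Consider a nonlinear system of second order with boundary conditions on an
analytic part of the boundary, all given by analytic functions. Let a solution be
of class $C^{2,\alpha}$ up to this part, with $C^{1,\alpha}$ for the pressure in
the case of the Navier-Stokes system. If the linearization at the solution is
elliptic and satisfies the complementing condition in the sense of \cite{ADN},
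then the solution is analytic up to this part of the boundary.
\end{lemma}

\end{document}
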